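\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\one}{\mathbf{1}}

\title{Private Experimentation and the Limits of Data Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A sender privately runs a sequence of experiments and, having seen all the results, discloses an initial segment of them. How much of what he learns must reach the receiver? I study truth-leaning equilibria when the sender wants to raise the receiver's expectation of the state, allowing arbitrary menus of experiments, costs, and risks of interruption. Up to closure, a pair of distributions of the two players' posterior means arises in some environment if and only if it has a martingale coupling in which the sender's mean never exceeds the average of the receiver's higher-ranked means. For each distribution of the sender's mean, one explicit outcome in this closure is less informative than all others. With two states, if the sender's data contain $D$ nats of evidence for his preferred state, the receiver obtains at least $D-\log(1+D)$, and this bound is sharp. If the sender may also cut the beginning of his data, the closure over all finite state spaces contains every pair in convex order.
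\end{abstract}

\section{Introduction}

A firm tests a product in private and then reports to a regulator. The firm cannot invent results, and it cannot skip any. It can, however, end its report wherever it likes, and it chooses the cutoff after seeing all of its data. \citet{Lou23} introduced this rule, called right truncation or continuous disclosure, as a safeguard against the manipulation of data. The present paper determines how much protection the rule provides.

Lou solves the game in which every experiment is available for free and experimentation is never interrupted. There the sender can always learn the state and prove it. With two states and a strictly increasing payoff, only full revelation survives, and the reason is the availability of a perfect test. In applications evidence is noisy and costly, projects run out of money, and the author of a disclosure rule knows little about any of this. What she needs is a relation between what the sender learns and what the receiver learns that holds whatever the technology.

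I allow any history-dependent menu of experiments, any costs, and any probabilities of interruption. The state space is finite, and the sender's payoff is nondecreasing in the receiver's expectation of the state. Equilibria satisfy a weak form of the truth-leaning refinement of \citet{HKP17}. Let $F$ be the distribution of the sender's posterior mean and $G$ that of the receiver's. Call $(F,G)$ \emph{attainable} if it is a limit of pairs that arise in equilibrium. The main results are the following.

(A) Let $z$ be the quantile function of $G$, and let $\beta(u)$ be the average of $z$ over ranks above $u$. Then $(F,G)$ is attainable if and only if there are a uniform rank $U$ and a variable $X\sim F$ with
\[
E[X\mid U]=z(U)\qquad\text{and}\qquad X\le \beta(U).
\]
The first condition is Bayes plausibility. The second is the entire content of continuous disclosure. It is equivalent to an explicit family of linear inequalities. Two states suffice to attain every such pair, and no limit is needed when the supports are finite (Theorem~\ref{thm:main}).

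(B) For each $F$ there is a least informative attainable $G$, and I give a formula for it (Theorem~\ref{thm:extreme}). It is the worst case simultaneously for all receivers whose decisions depend on the mean. If $F$ is uniform, for instance, the receiver's belief retains at least $31/80$ of the variance of the sender's, and no larger fraction can be guaranteed.

(C) For every prior, the receiver's mean squared error is at most $\sqrt{2\varepsilon}$ when the sender's is $\varepsilon$ and states lie in $[0,1]$ (Corollary~\ref{cor:mse}). With two states, truncation destroys at most $\log(1+D)$ of the sender's $D$ nats of evidence for his preferred state, and this is sharp (Theorem~\ref{thm:log}).

(D) These guarantees depend on the report starting at the beginning. If the sender may show any block of consecutive results, every pair with $G\cx F$ becomes attainable, for suitable finite state spaces (Theorem~\ref{thm:window}). The sender may then learn almost everything while the receiver learns almost nothing.

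\paragraph{Related Literature.} Unraveling \citep{Grossman81,Milgrom81} fails when the receiver is unsure how much evidence exists \citep{Dye85}. For such games, \citet{GR06} and \citet{HKP17} show that the receiver gains nothing from commitment, and Lemma~\ref{lem:stop} below is a version of their insight. \citet{Rappoport25} and \citet{Jiang19} characterize the outcome for a given evidence structure, and \citet{Gao23} does so for large data sets from which any observation can be dropped. I instead characterize the outcomes across all technologies, in the spirit of \citet{BBM15}. I know of no earlier characterization of this kind for sequential evidence.

Private experimentation with selective disclosure is studied by \citet{FS14}, \citet{FL17}, and \citet{Herresthal22}. Recently, \citet{DFP26} and \citet{AS25} have asked whether a sender with a privately known capacity can reach his commitment payoff. In those papers any subset of the private results may be shown. \citet{Lou23} is the closest work. He permits non-monotone payoffs, which I do not, but treats a single technology.

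Several objects below come from martingale theory. The function $\beta$ is the Hardy--Littlewood function, which bounds the maximum of a martingale from above \citep{BD63,AY79}. The formula in (B) involves the lower bound on that maximum due to \citet{Perkins86}; see also \citet{HP02}. Filling a distribution from the lowest rank upward is the idea behind the left-curtain coupling of \citet{BJ16}. The bounds in (C) are equilibrium counterparts of the martingale prophet inequality of \citet{HK83}, the $L\log L$ inequalities of \citet{Gilat86} and \citet{Harremoes08}, and the calibration of running maxima in \citet{SSVV11}. None of these results is assumed in the proofs.

\section{A Motivating Example}

A drug is effective with probability $1/3$. The firm first runs a screen, which passes every effective drug and half of the others. After a pass, the firm obtains funding for a definitive trial with probability $1/2$. The regulator does not observe whether it was funded.

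A firm whose trial fails reports only the screen, and so pools with firms that had no trial. The resulting distributions of beliefs are
\[
F=\tfrac12\delta_0+\tfrac13\delta_{1/2}+\tfrac16\delta_1
\qquad\text{and}\qquad
G=\tfrac13\delta_0+\tfrac12\delta_{1/3}+\tfrac16\delta_1 .
\]

Could another sequence of experiments give the firm the same information $F$ and hide more of it? A natural candidate pools all the beliefs $0$ and $1/2$, which gives $G'=\frac56\delta_{1/5}+\frac16\delta_1$. This is a garbling of $F$, so Bayes' rule has no objection.

Continuous disclosure nevertheless rules it out. Suppose that approval pays the regulator $4/5$ if the drug is effective and $-1/5$ otherwise. Under $G'$ she earns $2/15$. Now let her approve exactly when the report, read at face value, puts probability at least $1/2$ on effectiveness at some point. A firm whose data have this property can show it, and no other firm can. Every effective drug qualifies, since its final posterior is $1/2$ or $1$. At least half of the qualifying drugs are effective, since the posterior is at least $1/2$ at the moment of qualification. She therefore earns at least $\frac13-\frac15\cdot\frac23=\frac15>\frac2{15}$. As Lemma~\ref{lem:stop} shows, she does at least as well in equilibrium as under any rule of this kind.

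In fact, the screen followed by the trial is the worst case for this $F$. The rest of the paper finds the worst case, and every other case, for arbitrary $F$.

\section{The Model}

The players are Sender (he) and Receiver (she). The state $\omega$ lies in a finite set $\Omega\subset[0,1]$, and the common prior has mean $m\in(0,1)$. If Receiver's expectation of the state is $z$, Sender obtains $v(z)$ less his costs of experimentation. The function $v$ is nondecreasing and is fixed throughout.

\paragraph{Experiments.} An experiment $\lambda$ assigns to each state a distribution on a finite set of outcomes. Outcomes of successive experiments are independent given the state. A \emph{history} $h$ is a finite list of experiments together with their outcomes. Write $\mu_h$ for the posterior computed from the likelihood of $h$, and $x(h)$ for its mean, the \emph{face value} of $h$.

A \emph{technology} specifies, at each history, a set of available experiments, their nonnegative costs, and a probability of interruption. Interruption does not depend on the state given the history, and it ends experimentation. If Sender is not interrupted, he either stops or runs an available experiment. Only histories that can occur under the technology are considered. An \emph{environment} consists of $\Omega$, the prior, and a technology. The technology in \citet{Lou23} has all experiments, no costs, and no interruptions.

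\paragraph{Truncation.} Let $H$ be the history at which experimentation ends. Sender observes $H$ and sends a message $N\preceq H$, where $n\preceq h$ means that $n$ is an initial segment of $h$, possibly empty or equal to $h$. Receiver observes only $N$.

\paragraph{Strategies and Equilibrium.} Sender chooses an experimentation \emph{plan} and a disclosure rule. Both may be random. A plan mixes over countably many experiments at each history and ends with probability one. Let $p(n)$ be Receiver's expectation after message $n$, and put $p^*(h)=\max_{n\preceq h}p(n)$. An \emph{equilibrium} satisfies three conditions.
\begin{itemize}
\item[(E1)] The message maximizes $p$ among the initial segments of $H$, and the plan maximizes the expectation of $v(p^*(H))$ net of costs.
\item[(E2)] If $n$ is sent with positive probability, then $p(n)=E[\omega\mid N=n]$. Otherwise $p(n)$ lies in the convex hull of the support of $\mu_n$.
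\item[(E3)] If $\Pr(H=h,\,N\ne h)>0$, then $x(h)\le p^*(h)$.
\end{itemize}
When $v$ is strictly increasing, (E1) is just optimality. Otherwise it also breaks ties toward the higher expectation.

Condition (E3) says that Sender does not conceal a record whose face value exceeds what he obtains. It is the only implication of truth-leaning that I use. In \citet{HKP17}, a sender for whom full disclosure is optimal discloses fully, and a record that nobody sends is taken at face value. A type $h$ who truncates then has $p(h)<p^*(h)$, so nobody sends $h$, and so $x(h)=p(h)<p^*(h)$. Some refinement is indispensable: if no history rules out the lowest state, (E1) and (E2) allow Receiver to answer every nonempty message with the worst belief. Equilibria exist whenever there are finitely many histories and $v$ is continuous (Appendix~\ref{app:exist}).

\paragraph{Outcomes.} In an equilibrium, let $X=x(H)$ and $Z=p(N)=p^*(H)$, with distributions $F$ and $G$. I call $(F,G)$ an \emph{equilibrium pair}.

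\begin{definition}
A pair of distributions on $[0,1]$ is \emph{attainable} if it is a weak limit of equilibrium pairs, where the environment may vary along the sequence.
\end{definition}

For any distribution $F$ on $[0,1]$, write
\[
C_F(k)=\int (x-k)^+\,dF(x),\qquad I_F(y,b)=\int_{(y,b)}(x-y)\,dF(x).
\]
Thus $C_F(k)$ is the payoff of someone with information $F$ who receives $\omega-k$ from approving and $0$ from rejecting. For distributions with equal means, $G\cx F$ means $C_G\le C_F$. I write $E[Y;A]$ for $E[Y\one_A]$.

\section{Equilibrium Analysis}

Sender's choices and the interruptions depend on the state only through past outcomes. The probability of passing through $h$ in a given state is therefore the likelihood of $h$ times a factor that does not depend on the state. The same is true of the probability of ending at $h$. Hence the conditional distribution of $\omega$ is $\mu_h$ both given $\{h\preceq H\}$ and given $\{H=h\}$.

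Call a set $A$ of histories \emph{upward closed} if it contains every extension of each of its elements. Given any set $B$ of histories, let $A$ be the set of their extensions, including $B$ itself. When $H\in A$, let $\tau$ be the shortest initial segment of $H$ in $B$. Summing over the values of $\tau$ gives, for every function $f$ on $\Omega$,
\begin{equation}\label{eq:os}
E\Big[\int f\,d\mu_H;\,H\in A\Big]=E\Big[\int f\,d\mu_\tau;\,H\in A\Big].
\end{equation}

The first lemma removes the strategic element. Although Sender chooses the cutoff with hindsight, Receiver does exactly as well as if she watched the data arrive and had to approve before the data ended.

\begin{lemma}\label{lem:stop}
In every equilibrium and for every $k$,
\[
C_G(k)=\max_{A\text{ upward closed}}E[X-k;\,H\in A].
\]
The maximum is reached at $A=\{h:p^*(h)>k\}$. In particular, the plan determines $G$.
\end{lemma}

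\begin{proof}
Given $H$, the message is independent of the state. So $E[X\mid N]=E[\omega\mid N]=Z$ by (E2), and $E[X-k;Z>k]=C_G(k)$. This is the value of $\{h:p^*(h)>k\}$, which is upward closed.

Now let $A$ be any upward closed set. Then $N\in A$ implies $H\in A$. On the event $\{N\in A\}$, the variables $X$ and $Z$ have the same integral. On the event $\{H\in A,\,N\notin A\}$ Sender truncates, so $X\le Z$ by (E3). Therefore $E[X-k;H\in A]\le E[Z-k;H\in A]\le C_G(k)$.
\end{proof}

The second lemma links Receiver's payoffs at two different approval standards.

\begin{lemma}\label{lem:nec}
Every attainable pair satisfies
\begin{equation}\label{eq:key}
C_G(y)\le I_F(y,b)+\frac{b-y}{b-k}\,C_G(k)\qquad\text{for all }0\le y\le k<b .
\end{equation}
\end{lemma}

\begin{proof}
Consider first an equilibrium pair. Let $B=\{h:p^*(h)>y,\ x(h)\ge b\}$, and define $A$ and $\tau$ as above. If $H\in A$, then $Z>y$. If $Z>y$ and $H\notin A$, then $X<b$. By Lemma~\ref{lem:stop},
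\[
C_G(y)=E[X-y;Z>y]\le I_F(y,b)+E[X-y;H\in A].
\]
For $x\ge b$ we have $x-y\le\frac{b-y}{b-k}(x-k)$. Apply this at $x(\tau)$, and use \eqref{eq:os} before and after:
\[
E[X-y;H\in A]\le\frac{b-y}{b-k}\,E[X-k;H\in A]\le\frac{b-y}{b-k}\,C_G(k).
\]

Next let equilibrium pairs $(F_n,G_n)$ converge to $(F,G)$. Then $C_{G_n}\to C_G$. For $k<b'<b$, the function $(x-y)^+\one\{x\le b'\}$ is upper semicontinuous, so $\limsup_n I_{F_n}(y,b')\le I_F(y,b)$. Pass to the limit in the inequality for $(y,k,b')$, and let $b'\uparrow b$.
\end{proof}

I now turn to the construction of equilibria. A \emph{schedule} is a finite list of pools $j=1,\dots,J$. Pool $j$ has a weight $w_j>0$ and a distribution $\rho_j$ with mean $z_j$. The support of $\rho_j$ is $\{y_j,b_j\}\subset[0,1]$, where $y_j\le b_j$ and the two points may coincide. The weights sum to one, the overall mean is $m$, and
\begin{equation}\label{eq:sched}
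z_1\le\dots\le z_J,\qquad b_j\le\beta_j:=\frac{\sum_{i\ge j}w_iz_i}{\sum_{i\ge j}w_i}\quad\text{for all }j .
\end{equation}

\begin{lemma}\label{lem:build}
For every schedule, $\big(\sum_jw_j\rho_j,\ \sum_jw_j\delta_{z_j}\big)$ is an equilibrium pair of an environment with $\Omega=\{0,1\}$, finitely many histories, and free experiments with at most two outcomes.
\end{lemma}

\begin{proof}
If $z_j=z_J$, then \eqref{eq:sched} forces $\rho_j=\delta_{z_J}$. Merge all such pools into the last one. Then $z_j<\beta_j<\beta_{j+1}$ for $j<J$. Put $W_j=\sum_{i\ge j}w_i$. Let $w_j^+=w_j\rho_j(\{b_j\})>0$ and $w_j^-=w_j-w_j^+$.

The technology has $J$ stages and offers at most one experiment at each history. Stage $j$ is reached with total probability $W_j$ and begins at belief $\beta_j$. Stage $J$ offers no experiment. Stage $j<J$ runs as follows.
\begin{enumerate}
\item An experiment splits $\beta_j$ into $b_j$ and $\beta_{j+1}$. The outcome $\beta_{j+1}$ begins stage $j+1$. Since $W_j\beta_j=w_jz_j+W_{j+1}\beta_{j+1}$, the outcome $b_j$ has total probability
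\[
r_j=W_j\frac{\beta_{j+1}-\beta_j}{\beta_{j+1}-b_j}
=w_j\frac{\beta_{j+1}-z_j}{\beta_{j+1}-b_j}
=w_j^++w_j^-\frac{\beta_{j+1}-y_j}{\beta_{j+1}-b_j}.
\]
\item After the outcome $b_j$, Sender is interrupted with probability $w_j^+/r_j$.
\item If he is not, a second experiment splits $b_j$ into $y_j$ and $\beta_{j+1}$. The outcome $\beta_{j+1}$ begins stage $j+1$. The outcome $y_j$ ends experimentation, and its total probability is $(r_j-w_j^+)(\beta_{j+1}-b_j)/(\beta_{j+1}-y_j)=w_j^-$.
\end{enumerate}
Stage $j+1$ is thus reached with probability $W_j-w_j=W_{j+1}$. If Sender always continues, his final belief has distribution $\sum_jw_j\rho_j$.

Set $p=z_j$ at each history that begins stage $j$ or ends with the outcome $b_j$ of step~1. Set $p=y_j$ at each history that ends with the outcome $y_j$ of step~3. Sender drops the last result at the latter histories and otherwise discloses everything.

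These messages maximize $p$, because $z_j$ is nondecreasing. Continuing is optimal, because experiments are free and $p^*$ cannot fall. This gives (E1). Each message ending with $b_j$ is sent by types with beliefs $b_j$ and $y_j$ in the proportion $w_j^+:w_j^-$, so its Bayesian value is $z_j$. A message that begins stage $J$ has value $\beta_J=z_J$. An unsent message either is taken at face value or has face value $\beta_j\in(0,1)$, in which case it excludes no state. This gives (E2). Finally, (E3) holds because $y_j\le z_j$.\footnote{Interruptions can be replaced by costs. Working backward, charge for the experiment in step~3 exactly its option value. Sender is then willing to stop voluntarily in step~2 with the required probability.}
\end{proof}

\section{The Belief-Based Approach}

\subsection{Attainable Pairs}

For a distribution $G$ on $[0,1]$, let $z:[0,1)\to[0,1]$ be its right-continuous quantile function, and let
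\[
\beta(u)=\frac1{1-u}\int_u^1z(s)\,ds .
\]
The function $\beta$ is continuous and nondecreasing, with $\beta\ge z$ and $\beta(0)=m$. The main theorem says that the obstruction in Lemma~\ref{lem:nec} is the only one.

\begin{theorem}\label{thm:main}
Let $F$ and $G$ be distributions on $[0,1]$ with the same mean $m\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[\textup{(I)}] $(F,G)$ is attainable.
\item[\textup{(II)}] The inequalities \eqref{eq:key} hold.
\item[\textup{(III)}] There are random variables $U$, uniform on $[0,1)$, and $X\sim F$ such that $E[X\mid U]=z(U)$ and $X\le\beta(U)$ almost surely.
\end{itemize}
In that case $(F,G)$ is a limit of equilibrium pairs $(F_n,G_n)$, with $G_n\cx G$, from environments with $\Omega=\{0,1\}$, prior mean $m$, and finitely many histories. If $F$ and $G$ have finite supports, $(F,G)$ is itself an equilibrium pair of such an environment.
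\end{theorem}

The proof is in Appendix~\ref{app:main}. To read (III), think of $U$ as the rank of Receiver's belief. A good type is held down only if worse types can imitate him. Those types must once have had his data and then received bad news. Beliefs are a martingale, so other types must have had the same data and then received good news. The average belief over all these continuations equals his own, which limits how good he can be relative to those ranked above him. The coupling in (III) need not be the joint distribution in the original equilibrium. The theorem says that the same marginals can always be rearranged into this form.

\subsection{The Extreme Outcomes}

Given $F$ with mean $m$, define for $b\ge m$ and $k\in\mathbb R$
\[
q_F(b)=\sup_{0\le y<b}\frac{m-y-I_F(y,b)}{b-y},
\qquad
L_F(k)=\sup_{b\ge m}\,(b-k)\,q_F(b).
\]
Given $G$, let $\overline F_G$ be the distribution of a variable that, conditional on $U$, equals $\beta(U)$ with probability $z(U)/\beta(U)$ and equals $0$ otherwise.

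\begin{theorem}\label{thm:extreme}
Let $F$ and $G$ denote distributions on $[0,1]$ with mean $m\in(0,1)$.
\begin{itemize}
\item[\textup{(a)}] For each $F$ there is a distribution $\underline G_F$ with $C_{\underline G_F}=L_F$. The pair $(F,\underline G_F)$ is attainable, and $\underline G_F\cx G$ for every attainable $(F,G)$.
\item[\textup{(b)}] For each $G$ the pair $(\overline F_G,G)$ is attainable, and $F\cx\overline F_G$ for every attainable $(F,G)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from (III): among distributions on $[0,\beta]$ with mean $z$, the one supported on the endpoints is largest in convex order.

For (a), drop the subscript $F$. When $b\ge m$, the ratio $(m-y)/(b-y)$ is nonincreasing in $y<b$, so $q(b)\le m/b$. Taking $y=0$ gives $q(b)\ge0$. Letting $y\uparrow m$ gives $q(m)=1$. For $b>1$ we have $I(y,b)=C_F(y)\ge m-y$, so $q(b)=0$. Hence $L$ is convex, equals $m-k$ for $k\le0$, and vanishes for $k\ge1$. It is therefore $C_{\underline G}$ for a distribution $\underline G$ on $[0,1]$ with mean $m$.

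\emph{Lower bound.} Let $(F,G)$ be attainable, and take $k\ge0$, $b\ge m$ with $b>k$, and $0\le y<b$. I claim that
\[
\frac{b-k}{b-y}\big(m-y-I(y,b)\big)\le C_G(k).
\]
If $y\le k$, this follows from \eqref{eq:key} and $C_G(y)\ge m-y$. If $y>k$, the left side is at most $m-k$ by the monotonicity just noted. Terms with $b\le k$ are nonpositive, so $L\le C_G$.

\emph{Attainability.} By Theorem~\ref{thm:main} it suffices to show, for $0\le y\le k<b$ and $c\ge m$, that
\[
(c-y)q(c)\le I(y,b)+\frac{b-y}{b-k}L(k).
\]
This is trivial for $c\le y$. For $c\ge b$ it follows from $c-y\le\frac{b-y}{b-k}(c-k)$. Suppose then that $y<c<b$, and put $R(t)=I(t,b)+(b-t)q(b)$. Since $(b-k)q(b)\le L(k)$, it is enough to prove $(c-y)q(c)\le R(y)$. By the definition of $q(b)$, we have $R(t)\ge m-t$ on $[0,b)$.

Fix $t\in[0,c)$ and let $s=(m-t-I(t,c))/(c-t)\le1$. If $t\ge y$, then
\[
(c-y)s\le(m-t)+(t-y)\le R(y).
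\]
If $t<y$, consider the function
\[
Q(\xi)=R(\xi)-I(\xi,c)=\int_{[c,b)}(x-\xi)\,dF(x)+(b-\xi)q(b),\qquad \xi\in[0,c].
\]
It is affine, with $Q(t)\ge(c-t)s$ and $Q(c)\ge0$. Hence $R(y)\ge Q(y)\ge(c-y)s$. Taking the supremum over $t$ completes the proof.
\end{proof}

The function $q_F$ is Perkins's lower bound on the probability that a continuous martingale with terminal law $F$ reaches $b$. The value $L_F(k)$ is the profit of a monopolist with marginal cost $k$ who faces the demand curve $q_F$. So $\underline G_F$ is the distribution of the ironed virtual value \citep{Myerson81} of that demand curve.

In the example, $q_F(1/2)\ge2/3$ and $q_F(1)\ge1/6$. Thus $L_F(k)\ge\max\{\frac13-\frac23k,\frac16(1-k)\}=C_G(k)$ on $[0,1]$, and the outcome found there is $\underline G_F$.

If $F$ is uniform, then $q_F(b)=1-\sqrt{2b-1}$ on $[\frac12,1]$. Substituting $b=(1+u^2)/2$ and ironing gives the quantile function of $\underline G_F$:
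\[
z(u)=\tfrac38\quad\text{for }u<\tfrac12,\qquad z(u)=\tfrac12(1-2u+3u^2)\quad\text{for }u\ge\tfrac12 .
\]
Its variance is $31/960$, against $80/960$ for $F$.

\subsection{A Bound for Every Prior}

Theorem~\ref{thm:extreme} uses only the distribution of Sender's posterior mean. If the prior is also given, one can compare both players with someone who observes the state.

\begin{proposition}\label{prop:eff}
Fix an equilibrium and a standard $k$ with $V_0=E(\omega-k)^+>0$. Let $V_S=C_F(k)$ and $V_R=C_G(k)$. Then
\begin{equation}\label{eq:eff}
V_S\le V_R\Big(1+\log\frac{V_0}{V_R}\Big),
\end{equation}
where the right side is zero if $V_R=0$. Consequently $(V_0-V_R)^2\le2V_0(V_0-V_S)$.
\end{proposition}

\begin{proof}
Let $g(h)=\int(\omega-k)^+d\mu_h$ and $\pi(h)=(x(h)-k)^+/g(h)\in[0,1]$, with $\pi(h)=0$ if $g(h)=0$. For $r\in(0,1]$, take $B=\{h:\pi(h)\ge r\}$. By Lemma~\ref{lem:stop} and \eqref{eq:os},
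\[
V_R\ge E[x(\tau)-k;H\in A]\ge rE[g(\tau);H\in A]=rE[g(H);H\in A]\ge rE[g(H);\pi(H)\ge r].
\]
Therefore
\[
V_S=E[g(H)\pi(H)]=\int_0^1E[g(H);\pi(H)\ge r]\,dr\le\int_0^1\min\{V_0,V_R/r\}\,dr,
\]
which is \eqref{eq:eff}. With $\eta=1-V_R/V_0$, it gives $1-V_S/V_0\ge\eta+(1-\eta)\log(1-\eta)\ge\eta^2/2$.
\end{proof}

\begin{corollary}\label{cor:mse}
In every equilibrium, $E(\omega-Z)^2\le\sqrt{2\,E[\omega^2]\,E(\omega-X)^2}$.
\end{corollary}

\begin{proof}
As functions of $k\in[0,1]$, the quantities $2V_0$, $2(V_0-V_S)$, and $2(V_0-V_R)$ integrate to $E[\omega^2]$, $E(\omega-X)^2$, and $E(\omega-Z)^2$. Integrate $V_0-V_R\le\sqrt{2V_0(V_0-V_S)}$ and apply the Cauchy--Schwarz inequality.
\end{proof}

So if Sender learns the state, Receiver does too, however uncertain she is about the amount of data he holds.

\subsection{Truncation at Both Ends}

Suppose now that Sender may show any block of consecutive results, and that a block does not reveal its position in the sequence. Formally, let $n\preceq h$ mean that $n$ is a block of $h$, and keep (E1)--(E3).

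\begin{theorem}\label{thm:window}
Let $F$ and $G$ have the same mean in $(0,1)$. Under truncation at both ends, $(F,G)$ is attainable if and only if $G\cx F$. Repetitions of a single free experiment, with a random sample size, suffice in each approximating environment.
\end{theorem}

The proof is in Appendix~\ref{app:window}. A long enough sample contains every short pattern, whatever the state. A sender with much data can therefore imitate any sender with less. In the environments used in the proof, Sender learns the state almost perfectly. By Corollary~\ref{cor:mse}, requiring his report to start at the beginning would reveal it almost perfectly to Receiver.

\section{The Binary-State Case}

Return to right truncation and let $\Omega=\{0,1\}$. The distributions $F$ and $G$ now describe the players' information completely, so Theorem~\ref{thm:main} characterizes the attainable pairs of Blackwell experiments.

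Measure the evidence for the state that Sender prefers by the relative entropy of the data in state $1$ with respect to state $0$. In terms of beliefs, this is
\[
D(F)=\int\frac xm\log\ell(x)\,dF(x),\qquad \ell(x)=\frac{x(1-m)}{(1-x)m}.
\]
The integrand is convex, lower semicontinuous, and bounded below.

\begin{theorem}\label{thm:log}
Let $\Omega=\{0,1\}$. In every equilibrium,
\[
D(G)\ge D(F)-\log\big(1+D(F)\big),
\]
and $D(G)$ is infinite if $D(F)$ is. For every prior and every $d>0$, there are environments and equilibria with $(D(F),D(G))$ arbitrarily close to $(d,\,d-\log(1+d))$.
\end{theorem}

\begin{proof}
Assume $D(G)<\infty$, and take $(U,X)$ from (III). Let $P_1$ and $P_0$ be the distributions on $[0,1)$ with densities $z/m$ and $(1-z)/(1-m)$. Then $D(G)$ is the relative entropy of $P_1$ with respect to $P_0$. Put $a(u)=P_1([u,1))$ and $c(u)=P_0([u,1))$, so that $\ell(\beta(u))=a(u)/c(u)$. The variable $a$ is uniform under $P_1$, and $c$ is uniform under $P_0$. Since $X\le\beta(U)$,
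\begin{equation}\label{eq:DF}
D(F)\le E\Big[\frac Xm\log\ell(\beta(U))\Big]=E_{P_1}\log\frac ac=-1+E_{P_1}\log\frac1c .
\end{equation}
Gibbs' inequality states that $E_{P_1}f\le D(G)+\log E_{P_0}e^f$ for $f\ge0$. With $f=\theta\log(1/c)$ and $0\le\theta<1$, it gives
\[
\theta\big(1+D(F)\big)\le D(G)-\log(1-\theta).
\]
So $D(F)$ is finite, and $\theta=D(F)/(1+D(F))$ yields the bound.

For sharpness, let $\theta=d/(1+d)$. Let $G$ be the distribution of posteriors from a signal $s\in(0,1)$ that has density $1$ in state $0$ and density $(1-\theta)s^{-\theta}$ in state $1$. Then $c=s$ and $E_{P_1}\log(1/c)=1+d$. Hence $D(G)=\log(1-\theta)+\theta(1+d)=d-\log(1+d)$. For $F=\overline F_G$, equality holds in \eqref{eq:DF}, so $D(F)=d$.

Take the equilibrium pairs $(F_n,G_n)$ from Theorem~\ref{thm:main}. Convexity gives $D(G_n)\le D(G)$, and lower semicontinuity gives $\liminf_nD(F_n)\ge d$. Since $t-\log(1+t)$ is strictly increasing on $[0,\infty)$, the bound already proved forces both sequences to converge to the stated values.
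\end{proof}

Suppose, for example, that Sender repeats one experiment with relative entropy $\kappa\in(0,\infty)$, and takes $n$ observations on average in state $1$. By Wald's identity $D(F)=n\kappa$. Hindsight then costs Receiver at most the equivalent of $\kappa^{-1}\log(1+n\kappa)$ observations, whatever the distribution of the sample size.

The bound for approval decisions is also exact with two states. Any equilibrium has $(m-k)^+\le V_R\le V_0=m(1-k)$, and the whole range is covered.

\begin{proposition}\label{prop:sharp}
Let $\Omega=\{0,1\}$ and $m,k\in(0,1)$. For every $V>0$ with $m-k\le V\le m(1-k)$, there is an attainable pair with $V_R=V$ for which \eqref{eq:eff} is an equality.
\end{proposition}

\begin{proof}
Let $G$ put mass $V/(1-k)$ on $1$, mass $(V-m+k)/k$ on $0$, and the rest on $k$. It has mean $m$, and $C_G(k)=V$. Take $F=\overline F_G$, and let $T(u)=\int_u^1z$. Where $z(u)=1$, we have $1-k/\beta(u)=1-k$. Where $z(u)=k$, we have $T(u)-k(1-u)=V$, so $1-k/\beta(u)=V/T(u)$. Therefore
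\[
C_F(k)=\int_0^1z\Big(1-\frac k\beta\Big)^+du=V+\int_{V/(1-k)}^m\frac VT\,dT=V\Big(1+\log\frac{m(1-k)}V\Big).\qedhere
\]
\end{proof}

With equally likely states, take $k=1/2$. The probability of guessing the state wrongly is then $2(V_0-V_S)$ for Sender and $2(V_0-V_R)$ for Receiver. If Sender errs with probability $\varepsilon$, Receiver errs with probability at most $\sqrt\varepsilon$, and the worst case is asymptotic to $\sqrt\varepsilon$ as $\varepsilon\to0$.

\section{Conclusion}

In truth-leaning equilibria with monotone payoffs, continuous disclosure adds one inequality, $X\le\beta(U)$, to Bayes plausibility. That inequality yields a least informative outcome and, with two states, a logarithmic bound on the evidence lost. Both hold for every technology, and both fail if the beginning of the data can be cut. With more than two states, the characterization concerns posterior means and lets the prior vary. The corresponding problem for a fixed distribution of Sender's full posterior remains open.

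\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lem:nec} shows that (I) implies (II).

\paragraph{(II) implies (III).}
\emph{Step 1.} I claim that for $u\in(0,1)$ and $y\ge0$,
\begin{equation}\label{eq:lower}
\int_0^u(z(s)-y)^+ds\le\int_{[0,\beta(u)]}(x-y)^+dF(x).
\end{equation}
Put $k=z(u)$ and $b=\beta(u)$. If $y\ge k$, the left side is zero. If $y<k$, it equals $C_G(y)-(1-u)(b-y)$. Also $C_G(k)=(1-u)(b-k)$. For any $b'>b$, inequality \eqref{eq:key} therefore gives
\[
C_G(y)\le I_F(y,b')+(1-u)(b'-y).
\]
Letting $b'\downarrow b$ proves \eqref{eq:lower}.

Letting $u\uparrow1$ in \eqref{eq:lower} gives $G\cx F$. Moreover, let $\psi$ be continuous, convex, and nondecreasing on $[0,\beta(u)]$, with $\psi(0)=0$. Then $\psi$ is a uniform limit of nonnegative combinations of the functions $(x-y)^+$, so
\begin{equation}\label{eq:psi}
\int_0^u\psi(z(s))\,ds\le\int_{[0,\beta(u)]}\psi\,dF .
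\end{equation}

\emph{Step 2.} Fix $n$. Let $u_i=i/n$, let $b_i=\beta(u_i)$ for $1\le i<n$, and let $b_n=1$. Let $\mathcal K_n$ be the set of joint laws of $(U,X)$ on $[0,1]^2$ such that $U$ is uniform, $E[X\mid U]=z(U)$, and $X\le b_i$ almost surely on $\{u_{i-1}<U<u_i\}$. This set is convex and weakly compact. It is nonempty because it contains the law of $(U,z(U))$. I show that some element has second marginal $F$.

If none does, the separation theorem gives a continuous $\varphi$ on $[0,1]$ with
\begin{equation}\label{eq:sep}
\int\varphi\,dF<\min_{\mathcal K_n}E\varphi(X).
\end{equation}
Let $\varphi_i$ be the largest convex function below $\varphi$ on $[0,b_i]$. It is continuous, agrees with $\varphi$ at $0$ and $b_i$, and is affine on each component of $\{\varphi_i<\varphi\}$. For $U\in(u_{i-1},u_i)$, split $z(U)$ between the endpoints of the component that contains it, if there is one. This produces an element of $\mathcal K_n$ with
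\[
E\varphi(X)=\sum_{i=1}^n\int_{u_{i-1}}^{u_i}\varphi_i(z(s))\,ds .
\]

For $i<n$, define $\psi_i=\varphi_i-\varphi_{i+1}$ on $[0,b_i]$. It is continuous and nonnegative, with $\psi_i(0)=0$. Where $\psi_i>0$ we have $\varphi_{i+1}<\varphi$, so $\varphi_{i+1}$ is locally affine. Thus $\psi_i$ is convex on each component of $\{\psi_i>0\}$. A positive convex function cannot tend to zero at both ends of an interval. Hence $\{\psi_i>0\}$ is empty or has the form $(c,b_i]$, and $\psi_i$ is convex and nondecreasing.

For $x\in[0,1]$, let $j$ be the least index with $x\le b_j$. Then
\[
\varphi(x)\ge\varphi_j(x)=\varphi_n(x)+\sum_{i<n:\ x\le b_i}\psi_i(x).
\]
Integrate against $F$, using $G\cx F$ for the first term and \eqref{eq:psi} for the others:
\[
\int\varphi\,dF\ge\int_0^1\varphi_n(z(s))\,ds+\sum_{i<n}\int_0^{u_i}\psi_i(z(s))\,ds
=\sum_{i=1}^n\int_{u_{i-1}}^{u_i}\varphi_i(z(s))\,ds .
\]
This contradicts \eqref{eq:sep}.

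\emph{Step 3.} As $n$ runs through the powers of two, the sets of laws in $\mathcal K_n$ with second marginal $F$ are nonempty, compact, and decreasing. By the continuity of $\beta$, any law in their intersection satisfies $X\le\beta(U)$. This is (III).

\paragraph{(III) implies (I) and the remaining claims.}
A finitely supported distribution is a finite mixture of distributions that have the same mean and are carried by at most two points of its support. This turns a coupling into a schedule, as follows.

Suppose that $[0,1)$ is cut into finitely many consecutive intervals, with left endpoints $t_i$, and let $\bar z_i$ be the average of $z$ on interval $i$. Suppose that a finitely valued variable $X'\ge0$ has conditional mean $\bar z_i$ on interval $i$ and satisfies $X'\le\beta(t_i)$ there. Decompose each conditional distribution, and list the resulting pools in the order of the intervals. The tail averages $\beta_j$ are nondecreasing, and they equal $\beta(t_i)$ at the first pool of interval $i$. So \eqref{eq:sched} holds. By Lemma~\ref{lem:build}, the law of $X'$ and the law of the interval averages $\bar z_i$ form an equilibrium pair. The latter law is below $G$ in convex order.

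If $F$ and $G$ have finite supports, choose intervals $[t_i,t_{i+1})$ on which both $z(u)$ and the set $\{x\in\operatorname{supp}F:x\le\beta(u)\}$ are constant. This is possible because $z$ is a right-continuous step function and $\beta$ is continuous and nondecreasing. Then $X\le\beta(t_i)$ on interval $i$. Taking $X'=X$ yields $(F,G)$ exactly.

In general, use $n$ intervals of equal length. Put $c_i=\beta(t_i)$ and $c_{n+1}=1$. On interval $i$ we have $X\le c_{i+1}$ and $\bar z_i\le c_i$. There, define
\[
\widetilde X=\min\{\max\{X,a_i\},c_i\},
\]
with $a_i\in[0,c_i]$ chosen so that the conditional mean is $\bar z_i$. Such an $a_i$ exists by continuity, since $a_i=0$ gives at most $\bar z_i$ and $a_i=c_i$ gives $c_i$. As the means agree,
\[
E|X-\widetilde X|=2E(X-\widetilde X)^+\le\frac2n\sum_i(c_{i+1}-c_i)\le\frac2n .
\]
Let $X'$ be the conditional mean of $\widetilde X$ given the interval and $\lfloor n\widetilde X\rfloor$. It has the required properties, and $E|X-X'|\le3/n$. Since $z$ is monotone, its interval averages are within $1/n$ of it in $L^1$. The resulting equilibrium pairs converge to $(F,G)$. \qed

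\subsection{Existence of Equilibrium}\label{app:exist}

The argument follows \citet{HKP17}. Suppose that there are finitely many histories and that $v$ is continuous. For small $\varepsilon>0$, require every available move, including stopping, to have probability at least $\varepsilon$. Also require full disclosure with probability at least $\varepsilon$. Subject to these constraints, let the message at $h$ maximize $p(n)+\varepsilon\one\{n=h\}$, and let each move maximize the continuation value of $v(p^*(H))$ net of costs.

Every history is now sent with positive probability, so Bayes' rule makes $p$ continuous in the strategy. Kakutani's theorem gives a fixed point. If type $h$ truncates at this fixed point, then $p(h)<p^*(h)$. No other type then sends $h$, so $x(h)=p(h)<p^*(h)$. Any limit of fixed points as $\varepsilon\to0$ satisfies (E1)--(E3).

The argument also applies under truncation at both ends when every block of a history is itself a history. If a single free experiment is repeated, one can fix the plan that stops with probability $\varepsilon$ at each history and otherwise continues. The limit plan continues until interrupted. It is optimal for every nondecreasing $v$, so continuity of $v$ is not needed.

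\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}

Necessity follows from $E[X\mid N]=Z$. For sufficiency, it is enough to treat pairs in which $F$ has finite support, the support is partitioned into cells $\Omega_i$, and $G$ is the law of the cell means $z_i$. Indeed, if $G\cx F$, there is a coupling with $Z\sim G$, $X\sim F$, and $E[X\mid Z]=Z$ \citep{Strassen65}. Let $\lfloor nZ\rfloor$ index the cells, and replace $X$ by its conditional mean given $(\lfloor nZ\rfloor,\lfloor nX\rfloor)$. Perturb the finitely many resulting values to make them distinct. The pairs so obtained converge to $(F,G)$.

Take $\Omega=\operatorname{supp}F$ with prior $F$. The only experiment is free. It reports $\omega$ with probability $1/2$, and otherwise reports a uniform draw from the cell of $\omega$. Fix an integer $K\ge2$, and choose $K\le n_1<\dots<n_K$ so that the following holds in every state: with probability at least $1-1/K$, a sample of size $n_{j+1}$ contains as a block every sequence of $n_j$ outcomes from the true cell. Interruptions make the sample size uniform on $\{n_1,\dots,n_K\}$, independently of the data.

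By Appendix~\ref{app:exist}, there is an equilibrium in which Sender continues until interrupted. Call its pair $(F_K,G_K)$. Since $n_1\to\infty$, Sender learns the state in the limit, and $F_K\to F$.

The proof of Lemma~\ref{lem:stop} applies unchanged, with upward closed sets defined by the block order. Fix $k\in[0,1]$. The nonempty histories whose outcomes lie in a cell with $z_i>k$ form an upward closed set. Hence $C_{G_K}(k)\ge C_G(k)$.

Conversely, let $A$ be upward closed and fix a cell $\Omega_i$. Let $j$ be the least index for which $A$ contains a history of length $n_j$ with outcomes in $\Omega_i$, and let $j=K+1$ if there is none. In any state in $\Omega_i$, a sample of size $n_l$ is never in $A$ if $l<j$. If $l>j$, it is in $A$ with probability at least $1-1/K$. With $\alpha_i=(K+1-j)/K\in[0,1]$, it follows that
\[
\alpha_i-2/K\le\Pr(H\in A\mid\omega)\le\alpha_i\qquad\text{for all }\omega\in\Omega_i .
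\]
Therefore
\[
E[X-k;H\in A]=E[\omega-k;H\in A]\le\sum_i\alpha_iF(\Omega_i)(z_i-k)+\frac2K\le C_G(k)+\frac2K .
\]
So $C_{G_K}\to C_G$, and $G_K\to G$. \qed

\end{document}
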